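\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\bx}{\mathbf x}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bX}{\mathbf X}
\newcommand{\bP}{\mathbf P}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\dd}{\mathrm d}
\newcommand{\sd}{\mathsf d}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Stochastic Recursive Optimal Control of Large Populations:\\
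Mean-Field Limit and Viscosity Solutions without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a planner who controls $N$ interacting particles and whose cost solves a backward stochastic differential equation. The generator may depend on the integrand of the common noise and on the empirical law of the $N$ rescaled integrands of the idiosyncratic noises. It is Lipschitz, with the $1$-Wasserstein distance on this law, and need not be convex or concave. The other data are bounded and Lipschitz, and the control set is compact. Both volatilities may be controlled, degenerate and law-dependent. We prove that the value functions converge, at an algebraic rate on sets of bounded fourth moment. The limit is a viscosity solution of a nonconvex second order Hamilton--Jacobi--Bellman equation on the Wasserstein space, where test functions may depend on a splitting of the population into finitely many groups. For this notion we prove a comparison principle among bounded functions that are Lipschitz in the measure and $\frac12$-H\"older in time. Both results come from a dynamic programming principle in which the gradient is frozen and carried by the particles as a label. Control under $g$-expectation is treated as an application.
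\end{abstract}

\noindent\textbf{AMS subject classifications:} 93E20, 49L25, 49N80, 60H30.

\noindent\textbf{Key words:} Recursive control, Mean-field limit, Dynamic programming principle, Hamilton--Jacobi--Bellman equation, Wasserstein space, Viscosity solutions.

\tableofcontents

\section{Introduction}

A cost is called recursive when it is given by a backward stochastic differential equation (BSDE for short). The control theory of such costs starts with Pardoux and Peng \cite{PP} and Peng \cite{Pe}, and it contains the worst-case criteria of Chen and Epstein \cite{CE}. Zhang \cite{Zh} considered recursive costs for McKean--Vlasov dynamics driven by a common noise alone. That paper proposes a Hamilton--Jacobi--Bellman (HJB for short) equation on the Wasserstein space whose generator contains the value function, its gradient and their law, and studies it after lifting to a Hilbert space. It closes with two questions: how to prove uniqueness in the Wasserstein space itself, and how to include idiosyncratic noises.

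The second question changes the nature of the problem. For $N$ particles, the BSDE has one integrand $Z^i$ for each idiosyncratic noise $B^i$. These integrands are of order $1/N$, so the martingale $\sum_i\int Z^i\dd B^i$ disappears in the limit. A generator such as $\kappa\sum_i|Z^i|$, which expresses doubt about the drift of every particle, does not disappear. It leaves a nonlinear function of the gradient in the measure variable. After minimization over the controls, the Hamiltonian is in general neither convex nor concave. If the volatilities are controlled, it is also nonlinear in the second derivatives.

Our main result, Theorem \ref{main}, treats both questions for bounded Lipschitz data and for generators that are $\cW_1$-Lipschitz in the empirical law of the $NZ^i$. The limit equation has a unique viscosity solution in the class $\cC$ defined below, and the $N$-particle values converge to it at an algebraic rate. No convexity or ellipticity is assumed. Viscosity solutions are understood in the sense of Definition \ref{visc}: test functions are functions of measures, but they may distinguish finitely many groups of particles.

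Let us recall the closest earlier work. For ordinary expected costs, convergence was proved by Lacker \cite{La} and by Djete, Possama\"{\i} and Tan \cite{DPT}. An algebraic rate for additive noises is due to Cardaliaguet, Daudin, Jackson and Souganidis \cite{CDJS}, and Munoz \cite{Mu} obtained the optimal rate by means of shadow flows. Uniqueness for the corresponding Bellman equations is studied in \cite{CGKPR,CTQ,ZTZ}. For nonconvex Hamiltonians, Gangbo, Mayorga and \'Swi\k{e}ch \cite{GMS} proved convergence without idiosyncratic noise. Daudin, Jackson and Seeger \cite{DJS1,DJS2} obtained comparison, convergence and rates with idiosyncratic noise and uncontrolled volatilities; their results are the nearest to ours. Bayraktar, Ekren, He and Zhang \cite{BEHZ} give a comparison principle with state- and law-dependent common noise. The scaling $NZ^i$ appears, for convex generators, in Backhoff-Veraguas, Lacker and Tangpi \cite{BLT}, and BSDEs on the Wasserstein space are developed by Djete and Martini \cite{DM}. We know of no earlier convergence or comparison theorem that allows at once a nonconvex dependence on the gradient, individually controlled volatilities, and data that are only Lipschitz.

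The proof has three key points.
\begin{itemize}
\item On a short time interval we replace the gradient in the generator by an arbitrary random vector $P$, and pay for the error with a bounded drift. This gives a two-sided dynamic programming principle (DPP for short), for which comparison follows from a synchronous coupling. The device is Subbotin's \cite{Su} for first order equations; see Averboukh \cite{Av} for related ideas in deterministic mean field type games.
\item Once the gradient is frozen, controls can be passed between $N$ particles and a continuum in both directions. In the harder direction we smooth the empirical measure and use the superposition principle of \cite{LSZ}. Smoothed Fokker--Planck equations were used for limit theory by Djete \cite{Dj}; compare also \cite{Mu}.
\item Every viscosity solution satisfies the same DPP. Here we use test functions of the form $\int g\,\dd\pi^{\otimes N}$, as in \cite{CGKPR}, together with a regularization in the manner of Krylov \cite{Kr}. These are tools for convex equations, and freezing the gradient makes them available.
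\end{itemize}

Section \ref{s2} introduces the control systems and proves the DPP and the convergence. Section \ref{s3} deals with the HJB equation. Section \ref{s4} treats $g$-expectations, and Section \ref{s5} lists what remains open. Two standard estimates are proved in the Appendix. We use the following notation.

\begin{itemize}
\item $\cP_q$ is the set of probability measures with finite $q$-th moment, on $\R^n$ unless stated otherwise, and $\cW_q$ is the Wasserstein distance. The law and the $L^q$ norm of $\xi$ are $\cL(\xi)$ and $\|\xi\|_q$. We put $M(\mu)=1+\int|x|^4\mu(\dd x)$. Matrices carry the Frobenius norm.
\item For $\bx,\bp\in(\R^n)^N$, let $\langle\bx,\bp\rangle=\frac1N\sum_ix_i\cdot p_i$ and $\|\bx\|^2=\langle\bx,\bx\rangle$. Empirical measures are written $m_{\bx}=\frac1N\sum_i\delta_{x_i}$, $m_{\bx,\bp}=\frac1N\sum_i\delta_{(x_i,p_i)}$, and so on.
\item The control set $U\subset\R^k$ is compact. For laws on $\R^n\times U\times\R^n$, $\sd$ is the infimum of $\|\xi-\xi'\|_2+\|u-u'\|_2+\|P-P'\|_1$ over all couplings. We use the same symbol for laws of pairs $(\xi,P)$.
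\item $\cC_\ell$ is the set of functions $v$ on $[0,T]\times\cP_2$ such that
\[|v|\le\ell,\qquad |v(t,\mu)-v(t',\mu')|\le\ell\big(|t-t'|^{1/2}+\cW_2(\mu,\mu')\big),\]
and $\cC=\bigcup_\ell\cC_\ell$.
\item $r_N=N^{-1/(4n+k+8)}$. Constants $C$ depend only on the data and on the parameters $\ell,R,K$ of the statement at hand. They never depend on $N$, on the time step or on the controls.
\end{itemize}

\section{Stochastic Recursive Control Systems of Many Particles}\label{s2}

\subsection{The particle system}

Let $W,B^1,B^2,\dots$ be independent $d$-dimensional Brownian motions. For $(t,\bx)\in[0,T]\times(\R^n)^N$ consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dd X^i_s&=b(X^i_s,m_{\bX_s},u^i_s)\dd s+\sigma(X^i_s,m_{\bX_s},u^i_s)\dd B^i_s+\sigma^0(X^i_s,m_{\bX_s},u^i_s)\dd W_s,\\
-\dd Y_s&=f\Big(m_{\bX_s},Y_s,Z^0_s,\frac1N\sum_{i=1}^N\delta_{(X^i_s,u^i_s,NZ^i_s)}\Big)\dd s-Z^0_s\dd W_s-\sum_{i=1}^NZ^i_s\dd B^i_s,\\
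\bX_t&=\bx,\qquad Y_T=\Phi(m_{\bX_T}).
\end{aligned}\right.
\end{equation}
A \emph{strict control} $\bu$ is a $U^N$-valued process, progressively measurable for the increments of $W,B^1,\dots,B^N$ after $t$. The value function is $V^N(t,\bx)=\inf_{\bu}Y_t$. We fix $L\ge1$ and make the following assumptions.

\begin{enumerate}
\item[\textbf{(A1)}] $b,\sigma,\sigma^0$ are bounded by $L$ and $L$-Lipschitz on $\R^n\times(\cP_2,\cW_2)\times U$.
\item[\textbf{(A2)}] $\Phi$ is bounded by $L$ and $L$-Lipschitz on $(\cP_2,\cW_2)$.
\item[\textbf{(A3)}] $f(\mu,y,z^0,\nu)$ is $L$-Lipschitz, with $\cW_2$ on $\mu$ and $\cW_1$ on $\nu\in\cP_1(\R^n\times U\times\R^d)$. Moreover $|f(\mu,0,0,\nu)|\le L$ whenever the last marginal of $\nu$ is $\delta_0$.
\end{enumerate}

For $\xi\in L^2$ with law $\mu$, a $U$-valued variable $u$ and an $\R^n$-valued $P\in L^1$, put
\begin{equation}\label{F}
F\big(y,\cL(\xi,u,P)\big)=f\Big(\mu,y,\E[\sigma^0(\xi,\mu,u)^\top P],\cL\big(\xi,u,\sigma(\xi,\mu,u)^\top P\big)\Big).
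\end{equation}
By the Cauchy--Schwarz inequality, (A1) and (A3) imply the next condition, after increasing $L$.
\begin{enumerate}
\item[\textbf{(A4)}] $|F(0,\cL(\xi,u,0))|\le L$, and
\begin{align*}
|F(y,\cL(\xi,u,P))-F(y',\cL(\xi,u,P'))|&\le L\big(|y-y'|+\|P-P'\|_1\big),\\
|F(y,\cL(\xi,u,P))-F(y,\cL(\xi',u',P))|&\le L(1+\|P\|_2)\big(\|\xi-\xi'\|_2+\|u-u'\|_2\big).
\end{align*}
\end{enumerate}
From now on we assume only (A1), (A2) and (A4), so $F$ need not have the form \eqref{F}. With $b_i=b(x_i,\mu,u_i)$, and similarly for $\sigma_i,\sigma_i^0$, let
\[
\mathscr L^{\bu,\mu}g=\sum_i\Big(b_i\cdot D_ig+\frac12\tr(\sigma_i^\top D^2_{ii}g\,\sigma_i)\Big)+\frac12\sum_{i,j}\tr(\sigma_i^{0\top}D^2_{ij}g\,\sigma^0_j).
\]
The HJB equation of the particle system is
\begin{equation}\label{hjbN}
-\partial_tV^N-\min_{\bu\in U^N}\Big\{\mathscr L^{\bu,m_{\bx}}V^N+F\big(V^N,m_{\bx,\bu,NDV^N}\big)\Big\}=0,\qquad V^N(T,\bx)=\Phi(m_{\bx}).
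\end{equation}

We use two classical facts in finite dimension.
\begin{enumerate}
\item[(F1)] For fixed $N$, equation \eqref{hjbN} satisfies comparison for continuous functions of at most linear growth, and it has a unique bounded viscosity solution \cite{CIL}. We call this solution $V^N$. When $F$ is given by \eqref{F}, it is the value of \eqref{sys} \cite{Pe,BL}.
\item[(F2)] Consider a zero-sum stochastic differential game on a Wiener space. Suppose that the action sets are compact, and that the coefficients and costs are bounded, continuous and uniformly Lipschitz in the state. Then the value in which the maximizer uses nonanticipative strategies solves the Isaacs equation with the $\min\max$ Hamiltonian, and comparison holds for bounded continuous functions \cite{FS,BL}. Control problems are the case of one player.
\end{enumerate}

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{reg}
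There are $\ell_0$, independent of $N$, and $\bar V^N\in\cC_{\ell_0}$ such that $V^N(t,\bx)=\bar V^N(t,m_{\bx})$.
\end{lemma}

\begin{lemma}\label{sample}
Let $(\xi^i,u^i,P^i)_{i\le N}$ be independent copies of $(\xi,u,P)$, and let $\mu=\cL(\xi)$. Then
\[
\E\,\cW_2^2(\mu,m_{\bxi})\le Cr_N^2M(\mu),\qquad
\E\,\sd\big(\cL(\xi,u,P),m_{\bxi,\bu,\bP}\big)\le Cr_N\big(M(\mu)+\|P\|_2^2\big).
\]
\end{lemma}

\subsection{Dynamic programming with a frozen gradient}

Let $A_J$ be the compact set of \emph{mixed actions} $a=(w_j,u_j)_{j\le J}$, where $u_j\in U$, $w_j\ge0$ and $\sum_jw_j=1$. Omitting the arguments $(x,\mu)$, define
\[
\mathsf b(a)=\sum_jw_jb(u_j),\quad \mathsf s^0(a)=\sum_jw_j\sigma^0(u_j),\quad
\mathsf s(a)=\Big(\sqrt{w_j}\,\sigma(u_j),\ \sqrt{w_j}\,\big(\sigma^0(u_j)-\mathsf s^0(a)\big)\Big)_{j\le J}.
\]
Thus $\mathsf s$ is an $n\times2Jd$ matrix. These coefficients are continuous in $a$. They are bounded and Lipschitz in $(x,\mu)$, uniformly in $a$ and $J$. If $u$ is \emph{drawn from} $a$, that is, $u=u_j$ with probability $w_j$, then
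\begin{equation}\label{mix}
\mathsf b=\E b(u),\qquad \mathsf s^0=\E\sigma^0(u),\qquad
\mathsf s\mathsf s^\top+\mathsf s^0\mathsf s^{0\top}=\E\big[(\sigma\sigma^\top+\sigma^0\sigma^{0\top})(u)\big].
\end{equation}

We work on a product $\Omega^0\times\Omega^1$. The first factor carries $W,B^1,B^2,\dots$. The second carries a uniform variable, which generates a $\sigma$-field $\mathcal G$, and an independent sequence of scalar Brownian motions. Expectations on the factors are $\E^0$ and $\E^1$, and $\cL^1$ is the law on $\Omega^1$ for fixed $\omega^0$.

A \emph{control system} on $[t,t+h]$ with initial law $\pi$ is a triple $\mathfrak c=(\xi,P,\alpha)$. The pair $(\xi,P)$ is $\mathcal G$-measurable with law $\pi$. The process $\alpha$ takes values in some $A_J$. It is progressively measurable for $\mathcal G$ and the increments after $t$ of $W,B^1,\dots,B^J$ and $\beta$, where $\beta$ consists of the first $2Jd$ Brownian motions on $\Omega^1$. The state solves
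\begin{equation}\label{mkv}
\dd X_s=\mathsf b(X_s,\rho_s,\alpha_s)\dd s+\mathsf s(X_s,\rho_s,\alpha_s)\dd\beta_s+\mathsf s^0(X_s,\rho_s,\alpha_s)\dd W_s,\quad X_t=\xi,\quad \rho_s=\cL^1(X_s).
\end{equation}
Here the $B^j$ serve only as public randomization. We set $\Lambda_s=\cL^1(X_s,u_s,P)$, with $u_s$ drawn from $\alpha_s$. One uniform variable generates a sequence of independent ones. We may therefore realize any control system so that $\mathcal G$ contains spare uniform variables independent of it.

Let $v\in\cC_\ell$. Write $F^v(s,\Lambda)=F(v(s,\mu),\Lambda)$, where $\mu$ is the first marginal of $\Lambda$. Put
\[
v^+(\pi)=\sup\big\{v(t+h,\cL(\xi+\theta))-\E[P\cdot\theta]:\ \cL(\xi,P)=\pi,\ |\theta|\le Lh\big\},
\]
the supremum being over all joint laws of $(\xi,P,\theta)$. Let $v^-(\pi)$ be the corresponding infimum. By (A4) and the gluing of couplings,
\begin{equation}\label{lip}
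|F^v(s,\Lambda)-F^v(s,\Lambda')|\le C(1+\|P\|_2)\,\sd(\Lambda,\Lambda'),\qquad |v^\pm(\pi)-v^\pm(\pi')|\le C\,\sd(\pi,\pi'),
\end{equation}
where $P$ is the last coordinate under $\Lambda$. Our substitutes for Peng's backward semigroup are
\[
\mathcal J^\pm(v;\mathfrak c)=\E^0\Big[\int_t^{t+h}F^v(s,\Lambda_s)\dd s+v^\pm\big(\cL^1(X_{t+h},P)\big)\Big],\qquad
\G^\pm_{t,t+h}[v](\pi)=\inf_{\mathfrak c}\mathcal J^\pm(v;\mathfrak c).
\]
Let $\Pi_R(\mu)$ be the set of laws of pairs $(\xi,P)$ with $\cL(\xi)=\mu$ and $\|P\|_2\le R$.

\begin{definition}
A function $v\in\cC$ satisfies $(\mathrm{DPP}^+)$, respectively $(\mathrm{DPP}^-)$, with defect $\eta\ge0$ if for each $R$ there is $K_R$ such that
\begin{align*}
v(t,\mu)&\le\G^+_{t,t+h}[v](\pi)+K_R\big(h^{3/2}+\eta M(\mu)\big),\\
\text{respectively}\qquad v(t,\mu)&\ge\G^-_{t,t+h}[v](\pi)-K_R\big(h^{3/2}+\eta M(\mu)\big),
\end{align*}
for all $0\le t<t+h\le T$, $\mu\in\cP_4$ and $\pi\in\Pi_R(\mu)$.
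\end{definition}

\begin{proposition}\label{stab}
Let $v,w\in\cC_\ell$ satisfy $(\mathrm{DPP}^+)$ and $(\mathrm{DPP}^-)$ respectively, with defect $\eta\in[0,1]$ and $K_{2\ell}\le K$. If $v(T,\cdot)\le w(T,\cdot)+K\eta M$ on $\cP_4$, then
\[v(t,\mu)\le w(t,\mu)+C\eta^{1/3}M(\mu),\qquad (t,\mu)\in[0,T]\times\cP_4.\]
\end{proposition}

\paragraph{Proof.}
We may assume $\eta>0$, since the case $\eta=0$ follows by letting $\eta\downarrow0$. Put
\[h=\min\{T,1/(2L)\}\,\eta^{2/3},\quad \varepsilon=\sqrt h,\quad t_j=T-jh,\quad \kappa_j=K\eta h^{-1}e^{C_1jh},\]
with $C_1$ chosen below. We write random variables in place of their laws. For $\xi,\xi'\in L^4$ let
\[
\Psi_j(\xi,\xi')=v(t_j,\xi)-w(t_j,\xi')-\frac{\|\xi-\xi'\|_2^2}{2\varepsilon}-\kappa_j\big(M(\xi)+M(\xi')\big),\qquad S_j=\max\{0,\sup\Psi_j\}.
\]
Then $S_0\le\ell^2\varepsilon/2$. Moreover
\[2\Psi_j(\xi,\xi')-\Psi_j(\xi,\xi)-\Psi_j(\xi',\xi')\le2\ell\|\xi-\xi'\|_2-\|\xi-\xi'\|_2^2/\varepsilon,\]
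so the supremum may be restricted to pairs with $\|\xi-\xi'\|_2\le2\ell\varepsilon$.

Fix such a pair and $j\ge1$, and set $P=(\xi-\xi')/\varepsilon$. Choose an $h^{3/2}$-optimal control system for $\G^-_{t_j,t_{j-1}}[w](\cL(\xi',P))$, still written $(\xi',P,\alpha)$. With $\xi=\xi'+\varepsilon P$, the triple $(\xi,P,\alpha)$ is a control system for $\cL(\xi,P)$. Denote the two states at time $t_{j-1}$ by $X'$ and $X$, and put $\Delta=X-X'$ and $\Delta_0=\varepsilon P$.

Fix $\omega^0$, and glue two displacements $\theta,\theta'$ bounded by $Lh$ to $(X,X',P)$. The definition of $S_{j-1}$ and an expansion of $\|\Delta+\theta-\theta'\|_2^2$ give
\begin{align*}
&v(t_{j-1},X+\theta)-w(t_{j-1},X'+\theta')-\E^1[P\cdot(\theta-\theta')]\\
&\quad\le S_{j-1}+\frac{\|\Delta\|_2^2}{2\varepsilon}+\frac{2Lh}{\varepsilon}\|\Delta-\Delta_0\|_2+\frac{2L^2h^2}{\varepsilon}+(1+Ch)\kappa_{j-1}\big(M(X)+M(X')\big).
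\end{align*}
The right side therefore bounds $v^+(\cL^1(X,P))-w^-(\cL^1(X',P))$. The usual estimates for \eqref{mkv} read
\[
\E|\Delta|^2\le(1+Ch)\|\Delta_0\|_2^2,\quad \E|\Delta-\Delta_0|^2\le Ch\|\Delta_0\|_2^2,\quad \E^0M(X)\le(1+Ch)M(\xi),
\]
and the last one also holds for $X'$ and $\xi'$. Let $\delta=v(t_j,\xi)-w(t_j,\xi')$. By (A4) and the regularity of $v,w$, the expected running costs differ by at most $Lh|\delta|+Ch^{3/2}$. Subtracting the two DPP inequalities and using $\|\Delta_0\|_2\le2\ell\sqrt h$, we get
\[
\delta\le Lh|\delta|+S_{j-1}+\frac{\|\Delta_0\|_2^2}{2\varepsilon}+Ch^{3/2}+\big((1+Ch)\kappa_{j-1}+K\eta\big)\big(M(\xi)+M(\xi')\big).
\]
Only the case $\delta>0$ matters, and then we divide by $1-Lh$. Since $K\eta\le h\kappa_{j-1}$, a large $C_1$ yields $S_j\le(1+2Lh)S_{j-1}+Ch^{3/2}$. Hence $S_j\le C\sqrt h$. Taking $\xi=\xi'$ gives $v-w\le C(\sqrt h+\eta/h)M$ at the times $t_j$. H\"older continuity extends this to all times. \hfill$\Box$

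\subsection{From particles to the continuum and back}

We need the particle system with mixed controls $\alpha^i$ and additional drifts $|\theta^i|\le L$:
\begin{equation}\label{part}
\dd X^i_s=\big(\mathsf b(X^i_s,m_{\bX_s},\alpha^i_s)+\theta^i_s\big)\dd s+\mathsf s(X^i_s,m_{\bX_s},\alpha^i_s)\dd\beta^i_s+\mathsf s^0(X^i_s,m_{\bX_s},\alpha^i_s)\dd W_s,\quad\bX_t=\bx.
\end{equation}
The controls are adapted to a finite-dimensional Brownian motion that contains $W$ and the independent noises $\beta^i$. For strict controls we use the forward equation of \eqref{sys} with $\theta^i$ added to the drift. Write $\bX^\theta$ for the solution, and $\bX$ when $\bth=0$.

Let $F^v_N(s,\bx,\mathbf a,\bp)$ be the mean of $F^v(s,m_{\bx,\bu,\bp})$ when the $u_i$ are drawn independently from the $a_i$. By \eqref{mix}, the generator of $\bX$ is the mean of $\mathscr L^{\bu,m_{\bx}}$ under the same draw. Define
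\begin{align*}
I(v;\bx,\bp,\bal,\bth)&=\E\Big[\int_t^{t+h}\big(F^v_N(s,\bX^\theta_s,\bal_s,\bp)-\langle\bp,\bth_s\rangle\big)\dd s+v\big(t+h,m_{\bX^\theta_{t+h}}\big)\Big],\\
I^\pm(v;\bx,\bp,\bal)&=\E\Big[\int_t^{t+h}F^v_N(s,\bX_s,\bal_s,\bp)\dd s+v^\pm\big(m_{\bX_{t+h},\bp}\big)\Big].
\end{align*}

\begin{lemma}\label{drift}
For $v\in\cC_\ell$ and all controls,
\[I^--C(1+\|\bp\|)h^{3/2}\le I\le I^++C(1+\|\bp\|)h^{3/2}.\]
\end{lemma}

\paragraph{Proof.}
Gronwall's lemma gives $\E\|\bX^\theta_s-\bX_s\|^2\le Ch^2$. Inserting this in the equations, we obtain
\[\E\Big\|\bX^\theta_{t+h}-\bX_{t+h}-\int_t^{t+h}\bth_s\dd s\Big\|^2\le Ch^3.\]
The displacement $\int_t^{t+h}\bth_s\dd s$ is admissible in the definition of $v^\pm$. Now use \eqref{lip} and the Lipschitz property of $v$. \hfill$\Box$

\medskip
We shall use the superposition principle of Lacker, Shkolnikov and Zhang \cite{LSZ} in the following form. Let $\mathsf W$ be a Brownian motion. Let $c,\gamma,\varsigma$ be bounded random fields on a Euclidean space, progressively measurable for $\mathsf W$. Suppose that a continuous adapted probability-valued process $\mathfrak m$ satisfies, for all $\phi\in C_c^\infty$,
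\begin{equation}\label{fp}
\dd\mathfrak m_s(\phi)=\mathfrak m_s\Big(c\cdot D\phi+\frac12\tr\big((\gamma\gamma^\top+\varsigma\varsigma^\top)D^2\phi\big)\Big)\dd s+\mathfrak m_s(D\phi^\top\gamma)\dd\mathsf W_s.
\end{equation}
Then the equation $\dd\zeta=c\,\dd s+\gamma\,\dd\mathsf W+\varsigma\,\dd\beta$, with $\beta$ an independent Brownian motion, has a solution on an extension whose conditional law at time $s$ given $\mathsf W$ is $\mathfrak m_s$. Suppose also that the fields are uniformly Lipschitz and that the initial value of $\mathfrak m$ is deterministic. By pathwise uniqueness, the conclusion then holds for every strong solution with that initial law.

\begin{proposition}\label{transfer}
Let $v\in\cC_\ell$, $\mu\in\cP_4$ and $\pi\in\Pi_R(\mu)$.

\emph{(a)} Let $\mathfrak c$ be a control system with initial law $\pi$, and let $(\xi^i,P^i,\alpha^i)$ be its copies on $\Omega^0\times(\Omega^1)^N$. Compute $I^+$ with the $N$ initial uniform variables frozen. Then
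\[\E\,I^+(v;\bxi,\bP,\bal)\le\mathcal J^+(v;\mathfrak c)+Cr_NM(\mu).\]

\emph{(b)} If the $(\xi^i,P^i)$ are independent with law $\pi$, then
\[\E\inf_{\bu\ \mathrm{strict}}I^-(v;\bxi,\bP,\bu)\ge\G^-_{t,t+h}[v](\pi)-Cr_NM(\mu).\]
\end{proposition}

\paragraph{Proof.}
Write $r=r_N$.

(a) Let $\hat X^i$ be the copies of the solution of \eqref{mkv}, and draw the $u^i_s$ independently from the $\alpha^i_s$. Given $\omega^0$, the triples $(\hat X^i_s,u^i_s,P^i)$ are independent with law $\Lambda_s$. Also $\E^0M(\rho_s)\le CM(\mu)$. Gronwall's lemma and Lemma \ref{sample} give
\[\E\|\bX_s-\hat{\bX}_s\|^2\le C\int_t^s\E\,\cW_2^2(\rho_\tau,m_{\hat{\bX}_\tau})\dd\tau\le Cr^2M(\mu).\]
By Lemma \ref{sample} again, $\E\,\sd(\Lambda_s,m_{\bX_s,\bu_s,\bP})\le CrM(\mu)$ for each $s$. Now \eqref{lip} proves (a).

(b) Fix deterministic $\bx,\bp$ and a strict control $\bu$, and put
\[e=\sd(\pi,m_{\bx,\bp})+r(1+\|\bx\|+\|\bp\|).\]
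We construct a control system $\mathfrak c$ with initial law $\pi$ such that
\begin{equation}\label{goal}
\mathcal J^-(v;\mathfrak c)\le I^-(v;\bx,\bp,\bu)+Ce.
\end{equation}
This suffices, because the mean of $e$ under $\pi^{\otimes N}$ is at most $CrM(\mu)$.

\emph{Step 1. Smoothing the empirical measure.} Realize the particles $X^j$ on $\Omega^0$, and denote their coefficients by $b^j_s,\sigma^j_s,\sigma^{0,j}_s$. Let $\chi$ be the probability density on $\R^{2n}$ proportional to $e^{-|\zeta|/r}$. With $\zeta^j_s=(X^j_s,p_j)$, define
\[
\mathfrak m_s(\dd\zeta)=\frac1N\sum_j\chi(\zeta-\zeta^j_s)\dd\zeta,\qquad
w_j(s,\zeta)=\frac{\chi(\zeta-\zeta^j_s)}{\sum_l\chi(\zeta-\zeta^l_s)},\qquad \bar\sigma^0=\sum_jw_j\sigma^{0,j}.
\]
Since $\log\chi$ is Lipschitz, so are $w_j$, $\sqrt{w_j}$ and $\sqrt{1-w_j}$ as functions of $\zeta$, with a deterministic constant.

Choose $\mathcal G$-measurable pairs $(\xi,P)$ with law $\pi$ and $(\bar X_t,\bar P)$ with law $\mathfrak m_t$, such that $\|\xi-\bar X_t\|_2+\|P-\bar P\|_1\le Ce$. Take $J=N$ and split $\beta$ into $d$-dimensional blocks $(\beta^{j,1},\beta^{j,2})_{j\le N}$. With $w_j$ evaluated at $(s,\bar X_s,\bar P)$, solve
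\begin{align*}
\dd\bar X={}&\sum_jw_jb^j\dd s+\bar\sigma^0\dd W+\sum_jw_j\sigma^j\dd B^j\\
&+\sum_j\sqrt{w_j(1-w_j)}\,\sigma^j\dd\beta^{j,1}+\sum_j\sqrt{w_j}\,(\sigma^{0,j}-\bar\sigma^0)\dd\beta^{j,2}.
\end{align*}
The total diffusion matrix is $\sum_jw_j(\sigma^j\sigma^{j\top}+\sigma^{0,j}\sigma^{0,j\top})$. Apply It\^o's formula to $\mathfrak m_s(\phi)=\frac1N\sum_j(\phi*\chi)(\zeta^j_s)$, and use the identity $\frac1N(\psi*\chi)(\zeta^j_s)=\mathfrak m_s(w_j\psi)$. The result is \eqref{fp} for the coefficients of $(\bar X,\bar P)$, with $\mathsf W=(W,B^1,\dots,B^N)$. Hence
\[\cL^1(\bar X_s,\bar P)=\mathfrak m_s.\]

\emph{Step 2. Two consequences.} Fix $s$ and $\omega^0$, and draw an index $\iota$ with probabilities $w_j(s,\bar X_s,\bar P)$. By Step 1, $\iota$ is uniform and $(\bar X_s,\bar P)-\zeta^\iota_s$ has density $\chi$. In particular
\begin{equation}\label{close}
\|\bar X_s-X^\iota_s\|_2+\|\bar P-p_\iota\|_2\le Cr.
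\end{equation}
Next, the measure $\sum_jw_j^2\,\mathfrak m_s$ has density $\frac1N\sum_jw_j\chi(\cdot-\zeta^j_s)\le Cr^{-2n}/N$, and it is dominated by $\mathfrak m_s$. Splitting $\R^{2n}$ at $|\zeta|=1/r$, we find
\begin{equation}\label{small}
\E\sum_jw_j^2\le\frac{Cr^{-4n}}N+r^2\,\E^0\!\int|\zeta|^2\mathfrak m_s(\dd\zeta)\le Ce^2.
\end{equation}

\emph{Step 3. The control system.} Let $\alpha_s=(w_j(s,\bar X_s,\bar P),u^j_s)_{j\le N}$ and $\mathfrak c=(\xi,P,\alpha)$, and let $X$ solve \eqref{mkv}. Then
\[\Lambda_s=\cL^1(X_s,u^\iota_s,P),\qquad m_{\bX_s,\bu_s,\bp}=\cL^1(X^\iota_s,u^\iota_s,p_\iota).\]
Thus $\cW_2^2(\rho_s,m_{\bX_s})\le\E^1\sum_jw_j|X_s-X^j_s|^2$. We compare the equations of $X$ and $\bar X$, using (A1) and $(\sqrt w-\sqrt{w(1-w)})^2\le w^2$. This gives
\[
\E|X_s-\bar X_s|^2\le Ce^2+C\int_t^s\E\sum_j\big(w_j|X_\tau-X^j_\tau|^2+w_j^2\big)\dd\tau.
\]
By \eqref{close}, \eqref{small} and Gronwall's lemma, $\E|X_s-\bar X_s|^2\le Ce^2$. Therefore $\E^0\sd(\Lambda_s,m_{\bX_s,\bu_s,\bp})\le Ce$ for each $s$, and \eqref{goal} follows from \eqref{lip}. \hfill$\Box$

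\begin{theorem}\label{conv}
Under \emph{(A1)}, \emph{(A2)} and \emph{(A4)}, $\bar V^N$ converges pointwise to a function $V\in\cC_{\ell_0}$, and $|\bar V^N-V|\le Cr_N^{1/3}M$ on $[0,T]\times\cP_4$. The limit satisfies $V(T,\cdot)=\Phi$ and $(\mathrm{DPP}^\pm)$ with defect $0$.
\end{theorem}

\paragraph{Proof.}
Fix $\bp$. By (A4), for every $\mathbf q$,
\[\big|F(y,m_{\bx,\bu,\mathbf q})-F(y,m_{\bx,\bu,\bp})\big|\le\max_{|\theta_i|\le L}\langle\bth,\mathbf q-\bp\rangle.\]
Insert this in \eqref{hjbN}. The subsolution inequality holds for every $\bu$, so it may be averaged over $\bu$ drawn from any $\mathbf a\in A_J^N$. Hence $V^N$ is a subsolution on $[t,t+h]$ of the Isaacs equation of the game \eqref{part} with cost $I(\bar V^N;\cdot)$, in which $\bal$ minimizes and $\bth$ maximizes. It is also a supersolution of the Bellman equation in which a strict $\bu$ and $\bth$ both minimize. By (F2), for every $\bal$,
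\[
\inf_{\bu,\bth}I(\bar V^N;\bx,\bp,\bu,\bth)\le V^N(t,\bx)\le\sup_{\bth}I(\bar V^N;\bx,\bp,\bal,\bth).
\]
Integrate with respect to $\pi^{\otimes N}$, and apply Lemmas \ref{sample} and \ref{drift} and Proposition \ref{transfer}. It follows that $\bar V^N$ satisfies $(\mathrm{DPP}^\pm)$ with defect $r_N$ and with constants $K_R$ independent of $N$. Lemma \ref{sample} also gives $|\bar V^N(T,\cdot)-\Phi|\le Cr_NM$.

Proposition \ref{stab} now shows that $|\bar V^N-\bar V^{N'}|\le Cr_N^{1/3}M$ for $N'\ge N$. The sequence is equicontinuous and $\cP_4$ is dense in $\cP_2$, so it converges everywhere. Finally $\E^0M(\rho_s)\le CM(\mu)$ for all control systems, so the DPP inequalities pass to the limit. \hfill$\Box$

\section{Hamilton--Jacobi--Bellman Equation}\label{s3}

Let $E$ be a finite set of \emph{labels}. A measure $\pi\in\cP_4(\R^n\times E)$ describes a splitting of its first marginal $\mu$ into groups. A \emph{test function} on an open time interval $\mathcal O\subset(0,T)$ has the form
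\begin{equation}\label{test}
\varphi(t,\pi)=\hat g(t,\pi)+c(t)M(\mu),\qquad \hat g(t,\pi)=\int g(t,\cdot)\,\dd\pi^{\otimes m}.
\end{equation}
Here $m\ge1$, $c$ is smooth, and $g:\mathcal O\times(\R^n\times E)^m\to\R$ is smooth. We require $g$ and its derivatives to be bounded on compact time intervals.

The Lions derivatives $\partial_\mu\varphi$, $\partial_x\partial_\mu\varphi$ and $\partial^2_\mu\varphi$ are taken in the position, with labels fixed. For instance, if the $(\xi^i,\lambda^i)$ are independent with law $\pi$, then
\[\partial_\mu\varphi(t,\pi)(x,\lambda)=\sum_i\E\big[D_ig\,\big|\,(\xi^i,\lambda^i)=(x,\lambda)\big]+4c(t)|x|^2x.\]
Let $(\xi,\lambda)$ have law $\pi$, and let $u$ be a $U$-valued variable defined jointly with it. Put
\[
\mathscr A^u\varphi=\E\Big[b\cdot\partial_\mu\varphi+\frac12\tr\big((\sigma\sigma^\top+\sigma^0\sigma^{0\top})\partial_x\partial_\mu\varphi\big)+\frac12\tr\big(\sigma^{0\top}\partial^2_\mu\varphi\,\tilde\sigma^0\big)\Big].
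\]
The coefficients are evaluated at $(\xi,\mu,u)$ and the derivatives at $(\xi,\lambda)$. The factor $\tilde\sigma^0$ and the second argument of $\partial_\mu^2\varphi$ are evaluated at an independent copy. For bounded $\theta$ and independent copies of $(\xi,\lambda,u,\theta)$, differentiation of \eqref{test} gives
\begin{equation}\label{poly}
\mathscr A^u\hat g+\E[\theta\cdot\partial_\mu\hat g]=\E\Big[\Big(\mathscr L^{\bu,\mu}g+\sum_i\theta^i\cdot D_ig\Big)(t,\bxi,\boldsymbol\lambda)\Big].
\end{equation}
The limit equation is
\begin{equation}\label{hjb}
-\partial_tV-\inf_u\Big\{\mathscr A^uV+F\big(V,\cL(\xi,u,\partial_\mu V)\big)\Big\}=0,
\end{equation}
where the infimum is over all such joint laws.

\begin{definition}\label{visc}
A function $v\in\cC$ is a viscosity subsolution of \eqref{hjb} if the following holds for every finite $E$ and every test function $\varphi$. Whenever $v(t,\mu)-\varphi(t,\pi)$ attains its maximum over $\mathcal O\times\cP_4(\R^n\times E)$ at $(t,\pi)$, we have
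\[\partial_t\varphi+\inf_u\Big\{\mathscr A^u\varphi+F\big(v(t,\mu),\cL(\xi,u,\partial_\mu\varphi)\big)\Big\}\ge0\quad\text{at }(t,\pi).\]
It is a supersolution if the reverse inequality holds at minima, and a solution if it is both.
\end{definition}

With one label, \eqref{test} is an ordinary function of $\mu$. Labels play the part of the test functions that are not law-invariant in the lifted definition of \cite{Zh}. Test functions of enlarged laws also occur in \cite{CTQ}. We can now state the main result.

\begin{theorem}\label{main}
Assume \emph{(A1)}, \emph{(A2)} and \emph{(A4)}. This covers the recursive problem \eqref{sys} under \emph{(A1)--(A3)}.
\begin{enumerate}
\item[\emph{(i)}] If $v\in\cC$ is a viscosity subsolution and $w\in\cC$ a viscosity supersolution of \eqref{hjb}, and $v(T,\cdot)\le w(T,\cdot)$, then $v\le w$.
\item[\emph{(ii)}] Equation \eqref{hjb} has exactly one viscosity solution $V\in\cC$ with $V(T,\cdot)=\Phi$.
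\item[\emph{(iii)}] For all $N$, $t$ and $\bx$,
\[\big|V^N(t,\bx)-V(t,m_{\bx})\big|\le CN^{-1/(12n+3k+24)}\Big(1+\frac1N\sum_i|x_i|^4\Big).\]
Moreover $V^N(t,\bx^N)\to V(t,\mu)$ whenever $m_{\bx^N}\to\mu$ in $\cP_2$.
\end{enumerate}
\end{theorem}

We shall show that the viscosity inequalities are equivalent to the DPP inequalities.

\begin{lemma}\label{exist}
If $v\in\cC$ satisfies $(\mathrm{DPP}^+)$, respectively $(\mathrm{DPP}^-)$, with defect $0$, then it is a viscosity subsolution, respectively supersolution.
\end{lemma}

\paragraph{Proof.}
Let $v-\varphi$ have its extremum at $(t,\pi)$, with value $0$. Put $Q=\partial_\mu\varphi(t,\pi)(\xi,\lambda)\in L^1$. Given $\varepsilon>0$, let $P$ be a bounded truncation of $Q$ with $\|P-Q\|_1\le\varepsilon$. Take any control system with initial law $\cL(\xi,P)$, and adjoin $\lambda$ to it by means of a spare uniform variable. The remainders below are uniform over such systems, because $\E|X_s-\xi|^4\le Ch^2$.

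Apply It\^o's formula to $|X|^4$, and to $g$ along $m$ copies of $(X,\lambda)$ that are independent given $\omega^0$. By \eqref{mix} and \eqref{poly},
\[
\E^0\varphi\big(t+h,\cL^1(X_{t+h},\lambda)\big)=\varphi(t,\pi)+\E^0\int_t^{t+h}(\partial_t\varphi+\mathscr A^{u_s}\varphi)(t,\pi)\dd s+o(h),
\]
where $\mathscr A^{u_s}$ is computed under $\cL^1(\xi,\lambda,u_s)$. A displacement $|\theta|\le Lh$ of $X_{t+h}$ changes $\varphi$ by $\E^1[Q\cdot\theta]$, up to an error whose supremum over $\theta$ has mean $o(h)$. Also $|\E^1[(Q-P)\cdot\theta]|\le Lh\varepsilon$. Finally, by (A4),
\[\E^0\big|F^v(s,\Lambda_s)-F\big(v(t,\mu),\cL^1(\xi,u_s,Q)\big)\big|\le L\varepsilon+o(1).\]

At a maximum, use $v\le\varphi$ in $(\mathrm{DPP}^+)$, with $J=1$ and an arbitrary $\mathcal G$-measurable control $u$ constant in time. At a minimum, use $v\ge\varphi$ in $(\mathrm{DPP}^-)$, with an $h^2$-optimal system. Divide by $h$, and let $h\to0$ and then $\varepsilon\to0$. This gives the two inequalities of Definition \ref{visc}. \hfill$\Box$

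\begin{lemma}\label{barrier}
Let $\mu=\cL(\xi)\in\cP_4$. Let $P$ and $a\in A_J$ be random variables with finitely many values, and let $(\bxi,\bP,\mathbf a)$ consist of $N$ independent copies of $(\xi,P,a)$. If $w\in\cC$ is a viscosity supersolution and $v\in\cC$ a viscosity subsolution, then
\begin{align}
w(t,\mu)&\ge\E\inf_{\bu\ \mathrm{strict},\,\bth}I(w;\bxi,\bP,\bu,\bth)-C'r_NM(\mu),\label{low}\\
v(t,\mu)&\le\E\sup_{\bth}I(v;\bxi,\bP,\mathbf a,\bth)+C'r_NM(\mu).\label{up}
\end{align}
Here $C'$ may depend on the finite set of values, but not on $N$.
\end{lemma}

\paragraph{Proof.}
We first prove \eqref{low}. Write $r=r_N$, and let $E$ be the set of values of $P$.

\emph{Step 1. Regularization.} Extend $w$ constantly to negative times. For $\bp\in E^N$ and $s\in[-1,t+h]$, let $g(s,\bx,\bp)$ be the value of the minimization problem in \eqref{low}, started from $\bx$ at time $s$. Its running cost is
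\[k(s,\bx,\bu,\bth)=F^w(s,m_{\bx,\bu,\bp})-\langle\bp,\bth\rangle.\]
We omit $\bp$ from the notation. The function $g$ is bounded and uniformly continuous. By synchronous coupling it is $C'$-Lipschitz in $\bx$ for $\|\cdot\|$. Let
\[g^r(s,\bx)=\max_{\bx'}\Big\{g(s,\bx')-\frac{\|\bx-\bx'\|^2}{2r}\Big\}.\]
Then $|g^r-g|\le C'r$, and every maximizer satisfies $\|\bx-\bx'\|\le C'r$.

Fix constant $\bu,\bth$, a point $\bx^*$ and a measure $\nu\in\cP_2$, and put $e=r+\cW_2(\nu,m_{\bx^*})$. Let $\|\bx-\bx^*\|\le r$, with maximizer $\bx'$. We run two processes from time $s$ with the same noises. The process $\bX'$ is the controlled system started from $\bx'$. The process $\bX^*$ starts from $\bx$ and has constant coefficients, namely those at $(x^*_i,\nu,u_i)$ with $\theta_i$ added to the drift. At time $s$ their coefficients differ by at most $C'e$ in mean square over $i$. Hence
\[\E\|\bX^*_{s+\tau}-\bX'_{s+\tau}\|^2\le\|\bx-\bx'\|^2+C'e^2\tau+o(\tau).\]
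The classical DPP gives $g(s,\bx')\le\E g(s+\tau,\bX'_{s+\tau})+\tau k(s,\bx',\bu,\bth)+o(\tau)$. Combining the two inequalities,
\[\E g^r(s+\tau,\bX^*_{s+\tau})-g^r(s,\bx)\ge-\tau\big(k(s,\bx^*,\bu,\bth)+C'e^2/r\big)+o(\tau),\]
uniformly in $s$ and $\bx$.

Let $\tilde g$ be a mollification of $g^r$ in space and, towards earlier times, in time. We take the kernel so narrow that $g^r$ and $k$ vary by at most $r$ on its support, and its spatial radius at most $r$. The increments of $\bX^*$ do not depend on $\bx$, so the last inequality can be averaged against the kernel. Let $\tau\to0$ and rename $\bx^*$ as $\bx$. We obtain $|\tilde g-g|\le C'r$ and
\begin{equation}\label{smooth}
\partial_s\tilde g+\mathscr L^{\bu,\nu}\tilde g+\sum_i\theta_i\cdot D_i\tilde g+k\ge-C'\Big(r+\frac{\cW_2^2(\nu,m_{\bx})}r\Big)
\end{equation}
for all $s\in[t,t+h)$ and all $\bx,\bp,\bu,\bth,\nu$.

\emph{Step 2. Comparison.} For $\pi\in\cP_4(\R^n\times E)$ with first marginal $\nu$, put $\hat g(s,\pi)=\int\tilde g\,\dd\pi^{\otimes N}$ and
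\[\varphi(s,\pi)=\hat g(s,\pi)-\eta e^{C_2(t+h-s)}M(\nu)-\frac{\eta'}{s-t},\qquad \eta,\eta'>0.\]
We choose $C_2$ so that $|\mathscr A^uM|+L\|\partial_\mu M\|_1\le(C_2-1)M$. The sublevel sets of $M$ are $\cW_2$-compact. Hence $w-\varphi$ attains its minimum over $(t,t+h]\times\cP_4(\R^n\times E)$ at some $(s,\pi)$.

Suppose $s<t+h$. Let $(\zeta,\lambda)$ have law $\pi$, and let $u$ be arbitrary. Choose $|\theta|\le L$ with $\E[\theta\cdot(\partial_\mu\hat g-\lambda)]=-L\|\partial_\mu\hat g-\lambda\|_1$. By (A4) and the choice of $C_2$,
\begin{align*}
&\partial_s\varphi+\mathscr A^u\varphi+F\big(w(s,\nu),\cL(\zeta,u,\partial_\mu\varphi)\big)\\
&\qquad\ge\eta M(\nu)+\partial_s\hat g+\mathscr A^u\hat g+\E[\theta\cdot(\partial_\mu\hat g-\lambda)]+F^w\big(s,\cL(\zeta,u,\lambda)\big).
\end{align*}
Average \eqref{smooth} over $N$ independent copies of $(\zeta,\lambda,u,\theta)$. By \eqref{poly}, \eqref{lip} and Lemma \ref{sample}, the right side is at least $(\eta-C'r)M(\nu)$. If $\eta$ is a large multiple of $r$, this contradicts the supersolution property.

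So $s=t+h$. At that time $\hat g\le w+C'rM$ by Lemma \ref{sample}, and the minimum is nonnegative if the multiple is large enough. Thus $w\ge\varphi$. Let $\eta'\to0$ and then $s\downarrow t$, and take $\pi=\cL(\xi,P)$. This is \eqref{low}.

\emph{Step 3. The subsolution.} For \eqref{up}, the labels are the values of $(P,a)$. Let $g$ be the value of the maximization over $\bth$, each particle keeping the mixed action in its label. Step 1 with an inf-convolution gives \eqref{smooth} with the inequality and the sign of its right side reversed, and with $\mathscr L^{\bu,\nu}\tilde g+k$ averaged over $\bu$ drawn from the labels. In Step 2, reverse the signs of the two penalties and of $\theta$, and consider the maximum of $v-\varphi$. The subsolution inequality holds for every $u$, in particular for $u$ drawn from the label. This gives the same contradiction. \hfill$\Box$

\begin{proposition}\label{converse}
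Every viscosity subsolution in $\cC$ satisfies $(\mathrm{DPP}^+)$ with defect $0$. Every viscosity supersolution in $\cC$ satisfies $(\mathrm{DPP}^-)$ with defect $0$.
\end{proposition}

\paragraph{Proof.}
By \eqref{lip}, $\mathcal J^\pm$ is Lipschitz in $P$ for $\|\cdot\|_1$ on $\{\|P\|_2\le R\}$, uniformly in the control. Using a spare uniform variable to couple the labels, we may therefore assume that $P$ takes finitely many values.

For a supersolution, combine \eqref{low}, Lemma \ref{drift} and Proposition \ref{transfer}(b), and let $N\to\infty$. The constant $C'$ disappears, and $(\mathrm{DPP}^-)$ follows.

For a subsolution $v$, the same argument with \eqref{up} and Proposition \ref{transfer}(a) gives
\begin{equation}\label{const}
v(t,\mu)\le\mathcal J^+(v;\mathfrak c)+Ch^{3/2}
\end{equation}
when $\alpha$ is $\mathcal G$-measurable, constant in time and finitely valued. Here $C$ depends on $R$ but not on $\alpha$ or $J$. For fixed $J$, the functional $\mathcal J^+$ is continuous under convergence of $\alpha$ in measure. Thus \eqref{const} holds for all controls that are constant in time. For the same reason, it remains only to prove it for step controls on a grid $s_l=t+lh'$, where $h'=h/m$.

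For such a control we define a process $\tilde X$ by induction, with $\tilde X_t=\xi$. On $[s_{l-1},s_l)$ it solves \eqref{mkv}. At $s_l$ it jumps by $\theta_l$, where $|\theta_l|\le Lh'$. We choose $\theta_l$ to be $(h')^{3/2}$-optimal in the definition of $v^+(\cL^1(\tilde X_{s_l-},P))$ for the interval $[s_{l-1},s_l]$.

This choice can be made adapted. Indeed, all joint laws are realized by variables on $\Omega^1$ that depend on the past and on one new spare uniform variable. These variables form a separable subset of $L^2$, on which the functional to be maximized is continuous. For each $\omega^0$ we take the first suitable member of a dense sequence.

Given the history of $\omega^0$ up to $s_{l-1}$, the triple $(\tilde X_{s_{l-1}},P,\alpha_{s_{l-1}})$ is independent of the later increments. So \eqref{const} applies on each interval. Let $\tilde\Lambda_s=\cL^1(\tilde X_s,u_s,P)$ and $\Theta=\sum_l\theta_l$. Summing over $l$,
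\[
v(t,\mu)\le\E^0\Big[\int_t^{t+h}F^v(s,\tilde\Lambda_s)\dd s+v\big(t+h,\cL^1(\tilde X_{t+h})\big)-\E^1[P\cdot\Theta]\Big]+Cm(h')^{3/2}.
\]
We have $|\Theta|\le Lh$ and $m(h')^{3/2}\le h^{3/2}$. As in Lemma \ref{drift}, $\E|\tilde X_s-X_s|^2\le Ch^2$ and $\E|\tilde X_{t+h}-X_{t+h}-\Theta|^2\le Ch^3$. This proves \eqref{const} for step controls, with a constant independent of $m$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{main}.}
Propositions \ref{converse} and \ref{stab} give $v\le w$ on $[0,T]\times\cP_4$, and (i) follows by density. The function $V$ of Theorem \ref{conv} is a viscosity solution by Lemma \ref{exist}, and it is unique by (i). Statement (iii) follows from Theorem \ref{conv} and Lemma \ref{reg}. \hfill$\Box$

\section{Large-population control via $g$-expectation}\label{s4}

Let $g,g^0:\R^d\to\R$ be Lipschitz and vanish at the origin. Let $c(x,\mu,u)$ be a bounded Lipschitz running cost. The generator
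\[f(\mu,y,z^0,\nu)=g^0(z^0)+\int\big(c(x,\mu,u)+g(z)\big)\nu(\dd x,\dd u,\dd z)\]
satisfies (A3). In this case $Y_t$ is the nonlinear expectation of the total cost
\[\Gamma^N=\Phi(m_{\bX_T})+\int_t^T\frac1N\sum_ic(X^i_s,m_{\bX_s},u^i_s)\dd s\]
for the generator $g^0(z^0)+\frac1N\sum_ig(Nz^i)$. Under (A1) and (A2), Theorem \ref{main} shows that the optimal costs converge, at the stated rate, to the unique viscosity solution in $\cC$ of
\[
-\partial_tV-\inf_u\Big\{\mathscr A^uV+\E\big[c+g(\sigma^\top\partial_\mu V)\big]+g^0\big(\E[\sigma^{0\top}\partial_\mu V]\big)\Big\}=0,\qquad V(T,\cdot)=\Phi.
\]
For $g=g^0=\kappa|\cdot|$, this is the robust problem $\inf_{\bu}\sup_{\mathbb Q}\E^{\mathbb Q}\Gamma^N$, where $\mathbb Q$ may give each of the $N+1$ noises any adapted drift bounded by $\kappa$, as in \cite{CE}.

\begin{remark}\rm
The limit is not obtained by first replacing the particles with their conditional law and then solving a BSDE. Take $n=d=1$, $\dd X^i=\dd B^i$, $c=g^0=0$, $g=\kappa|\cdot|$ and $\Phi(\mu)=\tanh\bar\mu$, where $\bar\mu$ is the mean. Equation \eqref{hjbN} reduces to $v_t+\frac1{2N}v''+\kappa|v'|=0$ in the empirical mean. Since $v'>0$, we get $V(t,\mu)=\tanh(\bar\mu+\kappa(T-t))$. In the other order, the terminal value is the constant $\tanh\bar\mu$, so $Z=0$ and the cost is $\tanh\bar\mu$.
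\end{remark}

\begin{remark}\rm
Condition (A4) also covers
\[F=\E\max_{\vartheta}\big[b'(\xi,\mu,u,\vartheta)\cdot P+c(\xi,\mu,u,\vartheta)\big],\]
with $b',c$ bounded and Lipschitz and $\vartheta$ in a compact set. So the theorem applies to the upper values of zero-sum particle games in which the minimizer controls the drift and both volatilities, and the maximizer controls the drift. The law of $(V,\sigma^{0\top}\partial_\mu V)$ under $\mu$ may also enter $F$ in a $\cW_1$-Lipschitz way, as suggested by the equation written in \cite{Zh}.
\end{remark}

\section{Concluding remark}\label{s5}

Freezing the gradient reduces a nonconvex recursive problem to two problems over each short time interval, and these are enough for both comparison and convergence. Several points are not settled here. The exponent in Theorem \ref{main} has not been optimized. We have not proved uniqueness when test functions are restricted to a single label. The boundedness assumptions exclude linear-quadratic models. Finally, the proof uses that the second order part is an infimum of linear operators, so it does not cover an opponent who controls the volatility.

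\section{Appendix: Technical Lemmas}

\subsection{Proof of Lemma \ref{reg}}

Since $|F(y,m_{\bx,\bu,0})|\le L(1+|y|)$, comparison with functions of time gives $|V^N|\le(L+1)e^{LT}$.

For $\delta>0$ let
\[\psi=A(t)\big(\delta+\|\bx-\bx'\|^2\big)^{1/2},\qquad A(t)=Le^{K(T-t)},\qquad D=V^N(t,\bx)-V^N(t,\bx')-\psi.\]
Suppose that $e^{2Lt}D$ has a positive supremum. We add the usual penalties at infinity and at $t=0$, whose contributions vanish in the limit for fixed $N$. The maximum is then attained at a time before $T$, and the theorem of sums \cite[Theorem 8.3]{CIL} applies.

The vector $\bp=ND_{\bx}\psi$ satisfies $\|\bp\|\le A$. So the drift terms differ by at most $C\psi$, and by (A4) the terms $F$ differ by at most $L(D+\psi)+C\psi$. The second order terms differ by at most
\[\frac{CA}{(\delta+\|\bx-\bx'\|^2)^{1/2}}\cdot\frac1N\sum_i\big(|\sigma_i-\sigma_i'|^2+|\sigma^0_i-\sigma^{0\prime}_i|^2\big)\le C\psi.\]
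We arrive at $2LD+K\psi\le LD+C\psi+o(1)$, with $C$ independent of $N$ and $K$. This is impossible for $K>C$. Hence $V^N$ is Lipschitz for $\|\cdot\|$, uniformly in $N$. It is symmetric by uniqueness, so it is Lipschitz in $m_{\bx}$ for $\cW_2$.

Now fix $(t',\bx')$, and regard the first argument of $F$ in \eqref{hjbN} as a given bounded function. For suitable constants $C,C_3$, the functions
\[V^N(t',\bx')\pm\Big(C\big(\delta+\|\bx-\bx'\|^2\big)^{1/2}+C_3(1+\delta^{-1/2})(t'-t)\Big)\]
are a supersolution and a subsolution on $[0,t']$, and they enclose $V^N$ at time $t'$. Comparison and the choice $\delta=t'-t$ give the H\"older bound in time. With $\ell_0$ larger than the three constants obtained, set
\[\bar V^N(t,\mu)=\min\Big\{\ell_0,\ \inf_{\bx}\big[V^N(t,\bx)+\ell_0\cW_2(\mu,m_{\bx})\big]\Big\}.\]
This function has the required properties. \hfill$\Box$

\subsection{Proof of Lemma \ref{sample}}

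Let $r=r_N$. Projection onto the ball of radius $1/r$ moves a point $x$ by at most $r|x|^2$. Projecting $\xi$ and $P$ therefore costs at most $r\|\xi\|_4^2$ in $L^2$ and $r\|P\|_2^2$ in $L^1$. The same bounds hold for the sample, in mean square and in mean respectively.

Partition the product of the two balls and $U$ into $q\le Cr^{-4n-k}$ cells of diameter at most $r$. By the Cauchy--Schwarz inequality, the expected total discrepancy between the true and the empirical masses of the cells is at most $(q/N)^{1/2}\le Cr^4$. Couple as much mass as possible within the cells, and move the rest by at most $C/r$. The expected squared $\cW_2$ distance between the projected law and the projected sample is then at most $r^2+Cr^4r^{-2}\le Cr^2$. Both estimates follow. \hfill$\Box$

\end{document}
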